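# Discrete Tree Flows for Fast-Mixing Binary Graphical Models via Reversible Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flows built from decision trees are universal, but the known construction may need exponentially many trees. We prove an efficient version for binary graphical models on $d$ features. We assume bounded degree, bounded interactions, entropy a constant fraction below $d$ bits, and approximate tensorization of entropy under every external field, a standard condition for fast Gibbs sampling. For every $\varepsilon\in[1/d,1]$, such a model has a flow made of $\mathrm{poly}(\log d/\varepsilon)$ parallel rounds of depth-two trees whose excess negative log-likelihood is at most $\varepsilon d+O(\log d)$. The reverse KL divergence is at most $\varepsilon d+O(\sqrt{d\log d})$. The base distribution is independent, and there are no auxiliary variables. In particular, polynomially many trees lose only $O(\log d)$ bits in total. Given the graph, the flow can be learned from samples in polynomial time without gradients. The result covers Ising models in the tree uniqueness regime and spin glasses beyond it. We also give a model in this class on which greedy layerwise training loses $\Omega(d)$ bits, whatever the size of its trees.

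## 1 Introduction

Graphical models describe discrete data compactly, but their likelihood involves a partition function and their samples come from a Markov chain. A discrete flow avoids both difficulties (Tran et al., 2019). It consists of a permutation $\sigma$ of the configurations and an independent base distribution $Q_z$, and it defines
$$Q(x)=Q_z(\sigma(x)).$$
Elkady, Lim and Inouye (2022) build $\sigma$ from tree-structured permutations (TSPs) and call the result a discrete tree flow (DTF). Earlier work on what such maps can model follows three lines.

**Allowing exponential size.** Compositions of TSPs give every permutation (Elkady et al., 2022). Even so, a permutation cannot make every distribution independent (Papamakarios et al., 2021), and the loss can be $\Theta(d)$ bits (Painsky et al., 2017). The algorithms of Painsky et al. work on the full table of $2^d$ probabilities. Exact independence is possible if one feature may take $2^d$ values (van den Berg et al., 2021).

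**Allowing auxiliary variables or memory.** A Markov chain becomes a permutation on an enlarged space (Neal, 2012). Bits-back coding turns latent variable models (Townsend et al., 2019) and annealed importance sampling (Ruan et al., 2021) into compressors, using an external stack and a supply of initial bits. Samplable self-reducible flat sources can be compressed with polynomial workspace (Trevisan et al., 2005). A DTF has only the $d$ features of its input to work with.

**Giving up invertibility.** Some graphical models have shallow samplers (Feng et al., 2026). The free Ising model on a regular tree is a factor of i.i.d. up to the Kesten–Stigum threshold (OpenAI, 2026). These maps do not provide likelihoods.

This leaves a basic question. **Can a small, shallow DTF model a high-dimensional graphical model accurately, with no extra variables?**

We show that it can for a standard class of fast-mixing binary models (Definition 2). Our contributions are as follows.

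- We construct DTFs of polylogarithmic depth and nearly linear size that lose $o(d)$ bits in both directions of KL divergence. With polynomial size, the excess negative log-likelihood is $O(\log d)$ in total.
- We learn these flows in polynomial time from the graph and from samples.
- We apply the result to Ising models, including spin glasses beyond tree uniqueness, and show that greedy layerwise training cannot match it.

## 2 Model: Shallow Discrete Tree Flows

**Notation.** Logarithms and entropies are in base 2, and $h$ is the binary entropy function. We write $x_A$ for the restriction of $x$ to $A$, and $x_{-v}$ for all features except $v$. For $f\ge0$, let $\mathrm{Ent}\,f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and let $\mathrm{Ent}_vf$ be the same quantity conditional on $x_{-v}$. Asymptotic notation may depend on the four parameters of Definition 2, but not on $\varepsilon$. "With high probability" (w.h.p.) means with probability $1-O(d^{-5})$.

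### 2.1 Gates and Rounds

A binary TSP is a decision tree in which each node flips some features and then, unless it is a leaf, splits on a feature. The invertibility constraint of Elkady et al. forbids flipping a feature that an ancestor has split on. We need only very small TSPs.

**Definition 1 (Gate, round).** A *gate* flips one feature when at most two other features take prescribed values. It is a TSP of depth at most two. A *round* is a collection of gates that involve disjoint sets of features.

A round has at most $d$ gates. Running the rounds in reverse order inverts the flow, so their number is the parallel time for both $\sigma$ and $\sigma^{-1}$.

### 2.2 Fast-Mixing Graphical Models

**Definition 2 (Admissible model).** A positive distribution $P$ on $\{0,1\}^d$ is *admissible* with parameters $\Delta,b,c,\tau>0$ if the following hold.

- **(A1)** $P$ is Markov on a graph of maximum degree at most $\Delta$, and $P(x_v\mid x_{-v})\ge b$ for all $x,v$.
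- **(A2)** $H(P)\le(1-c)d$.
- **(A3)** For every $g\in\mathbb R^d$, the distribution proportional to $P(x)2^{g\cdot x}$ satisfies $\mathrm{Ent}\,f\le\tau\sum_v\mathbb E\,\mathrm{Ent}_vf$ for all $f\ge0$.

Condition (A3) is approximate tensorization of entropy under external fields. Condition (A2) excludes models that are already within $cd$ bits of uniform.

### 2.3 Expressivity of Shallow DTFs

**Theorem 1.** There are an absolute constant $K$ and a constant $C=C(\Delta,b,c,\tau)$ with the following property. Let $P$ be admissible, $d\ge2$ and $\varepsilon\in[1/d,1]$. Then there are a DTF $\sigma$ on $\{0,1\}^d$ with at most $C(\log d/\varepsilon)^K$ rounds and an independent base $Q_z$ such that $Q=Q_z\circ\sigma$ satisfies
$$\mathrm{KL}(P\|Q)\le\varepsilon d+C\log d,\qquad \mathrm{KL}(Q\|P)\le\varepsilon d+C\sqrt{d\log d}.$$
Given the graph, the parameters and independent samples from $P$, a randomized algorithm finds such a flow with probability at least $0.9$, using at most $Cd^K$ time and samples.

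Taking $\varepsilon=1/\log d$ gives polylogarithmic depth and vanishing loss per feature. Taking $\varepsilon=1/d$ gives polynomial size and $\mathrm{KL}(P\|Q)=O(\log d)$. The proof is in Appendix E.

## 3 Algorithm: Reversible Annealing

The flow slowly drags its input to one fixed reference sample by running a Gibbs sampler. Each update stores the old value of a feature on a stack and draws the new value from that stack, so no information is lost. When the input reaches the reference, the stacks hold about $-\log P(x)$ bits.

This bookkeeping is that of annealed importance sampling (Jarzynski, 1997; Neal, 2001), in the bits-back form of Ruan et al. (2021). The difficulty is that the stacks must live inside the data and must never be empty or full. We solve this by pinning the features, one class at a time, to a *typical* sample. Pinning $k$ features then releases between about $0$ and $k$ bits, which fit in the $k$ positions just vacated.

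We assume that $d$ is large, since for bounded $d$ the identity flow with a uniform base proves Theorem 1. Set
$$\eta=\frac{\varepsilon}{\log d},\qquad L=\lceil\log^2d\rceil,\qquad B=\max(1,\lfloor\eta^{12}d\rfloor),\qquad n=\frac dB,\qquad \Gamma=\eta n+\sqrt{n\log d}.$$
There will be $B$ stacks. Note that $\log^{12}d\le n\le2\eta^{-12}$, that $n\ge\eta^{-12}$ if $B>1$, and that $L^2\le\Gamma=o(n)$.

### 3.1 Stacks

We call a feature position a *cell*. A stack is an integer $s\ge0$ written in binary in a list of cells, and its *size* is $\log s$. Given integer frequencies $f_0,f_1$ with sum $F$ and a *pad* $\kappa\in\{0,\dots,F-1\}$, define
$$\mathrm{Push}(a,s)=F\lfloor s/f_a\rfloor+\big((af_0+(s\bmod f_a)+\kappa)\bmod F\big).$$
This is the asymmetric numeral system of Duda (2013) with a pad added. It is a bijection from $\{a\in\{0,1\}:f_a>0\}\times\mathbb N$ to $\mathbb N$, and we call its inverse Pop. It satisfies
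$$|\mathrm{Push}(a,s)-sF/f_a|<F.\tag{1}$$
For a uniform pad, Pop returns $a$ with probability $f_a/F$, whatever the stack holds.

**Lemma 1 (Implementation).**

(a) Suppose the frequencies have $O(\log d)$ bits and are computed from read-only cells by a circuit of size $O(\log d)$. On a stack of $m$ cells, Push takes $O(m\log d)$ gates and $O(\log d)$ scratch cells that start and end at 0. It leaves the cell of $a$ at 0. Push and Pop are correct whenever the old and new stacks both fit.

(b) There is a sequence of $L^{O(1)}$ gates that sets the first bit of $y\in\{0,1\}^L$ to 0 whenever $y$ has fewer than $L/2-1$ ones. It uses two further cells in an arbitrary state and restores them.

In Passes 1 and 2 below, we take $F=2^{\lceil30\log d\rceil}$, and each $f_a/F$ is within a factor $1\pm d^{-10}$ of the stated probability. Every Push and every Pop has its own independent uniform pad. All random choices are made once, when the flow is built. The finished flow is deterministic.

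### 3.2 The Annealing Path

Choose a set $R$ of features at pairwise graph distance at least 3 such that
$$\Omega(d)\le|R|\le d/2,\qquad H(X_v\mid X_{-v})\le1-c/3\quad(v\in R).$$
This is possible because $\sum_vH(X_v\mid X_{-v})\le H(P)$, so at least $cd/2$ of these terms are at most $1-c/2$. Split $R$ evenly into $R_1,\dots,R_B$.

Let $U$ be the complement of $R$, and let $\mu$ be the law of $X_U$. The features of $R$ are independent given $X_U$. Each single-feature conditional of $\mu$ is at least $b$ and depends only on features within distance 2. Put
$$e_j=\sum_{v\in R_j}H(X_v\mid X_{-v}),\qquad\theta_j=e_j+H(\mu)/B,\qquad\text{so that}\quad\sum_j\theta_j=H(P).$$

Draw a reference $x^*\sim\mu$ and split $U$ evenly into classes $U_1,\dots,U_L$. Let $\mu_i$ be $\mu$ conditioned to equal $x^*$ on $U_{<i}=U_1\cup\dots\cup U_{i-1}$. Let $D_i(x)$ count the disagreements between $x$ and $x^*$ on $U_i$. With $\Lambda=10\log d$, $T=\lceil\Lambda^2/\eta\rceil$ and $\delta=\Lambda/T$, define
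$$\mu_{i,t}(x)\propto\mu_i(x)\,2^{-t\delta D_i(x)},\qquad0\le t\le T.$$
List these measures in lexicographic order as $\nu_1,\dots,\nu_J$. Then $\nu_1=\mu$, $J=O(\eta^{-1}\log^4d)$ and $\delta^2T\le\eta$.

**Lemma 2 (Concentration and mixing).**

(a) Let $\nu$ be $P$ or some $\nu_k$. If changing feature $v$ changes $\phi$ by at most $c_v$ on the support of $\nu$, then $\log\mathbb E_\nu2^{\lambda(\phi-\mathbb E\phi)}=O(\lambda^2\sum_vc_v^2)$ for all real $\lambda$.

(b) For some $N=O(d\log d)$, a sequence of $N$ Gibbs updates for $\nu_k$ at uniformly random features of $U$ brings any point of its support within total variation $d^{-20}$ of $\nu_k$. Updates at pinned features are skipped.

### 3.3 The Three-Pass Flow

**Pass 1: Create the stacks.** Do the following for each $j$. Order $R_j$, let $k_1=\lceil8L/c\rceil$, and let $A$ consist of the $2L^2$ features after the first $k_1$.

1. XOR each feature of $A$ with its more likely value given its neighbors. Apply Lemma 1(b) to $2L$ groups of $L$ features, taking the two helper cells among the first $k_1$. This provides $2L$ borrowed cells that are 0 w.h.p. Use $L$ of them as a stack holding $2^{\lceil60\log d\rceil}$. Use the rest as scratch, reserving $O(\log d)$ of them as a counter for Pass 3.
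2. Push the first $k_1$ features, using $P(x_v\mid x_{-v})$. After each Push, the vacated cell becomes the most significant cell of the stack.
3. Swap the contents of the borrowed cells with the top $2L$ cells of the stack, which take over their roles. Then undo step 1's clearing and XOR operations, restoring $A$.
4. Push the remaining features of $R_j$ as in step 2.

**Pass 2: Anneal.** For $k=1,\dots,J$, perform a *run* of $N$ updates. Each update has a uniformly random feature $u\in U$ and a uniformly random stack. It pushes $x_u$ and then pops a new $x_u$, both with the conditional law $\nu_k(\cdot\mid x_{U\setminus u})$.

After the run for $\mu_{i,T}$, XOR the cells of $U_i$ with $x^*$ and deal them cyclically to the tops of the stacks. Later updates use the constants $x^*_{U_i}$ in place of these cells.

**Pass 3: Write the latent vector.** Stack $j$ now has $m+\lceil200\log d\rceil$ cells, where $m=m_j=|R_j|+|U|/B-O(L)$.

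1. Let $\lambda$ be the bit length of the stack. XOR into the counter the largest $w\le m/2$ with $\log\binom mw\le\lambda-100\log d$, or 0 if there is none.
2. For $k=m,\dots,1$, detach the top cell of the stack and pop a bit into it with frequencies $(k-w,w)$ and pad 0. Here $w$ is the current counter. Then subtract that bit from the counter.

This is enumerative coding (Cover, 1973). It turns fluctuations in the size of the stack into fluctuations in Hamming weight, which an independent base absorbs cheaply.

**Base distribution.** Take any numbers $\hat\theta_j=\theta_j+O(\Gamma)$, independent of the pads and of the update schedule. The $m_j$ output cells of stack $j$ are Bernoulli$(q_j)$, where $q_j<1/2$ and $m_jh(q_j)=\hat\theta_j$. The lowest $\lceil150\log d\rceil$ cells of each stack are uniform. All other cells are Bernoulli$(d^{-10})$. Since $\Omega(n)\le\theta_j\le m_j-\Omega(n)$, each $q_j$ is bounded away from $0$ and $1/2$.

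### 3.4 Why the Stacks Fit

In the *ideal process*, every Pop draws a fresh sample from the exact conditional law. Pushing a value of probability $p$ adds $-\log p$ to the *nominal size* of the stack, and popping it subtracts the same amount.

The inverse of an update is again an update. Hence the inverse of Pass 2 has an ideal process too, which starts at $x^*$ and performs the runs in the order $J,\dots,1$. Let $G_j$ and $G'_j$ denote the change in the nominal size of stack $j$ since the start of the forward and backward ideal Pass 2, respectively.

**Lemma 3 (Annealing in place).** W.h.p. over $x^*$, the following hold w.h.p. when the forward process starts from $Y_0\sim\mu$.

(a) After the forward run for $\mu_{i,T}$, the state equals $x^*$ on $U_i$.

(b) Throughout the runs of class $i$, both $G_j$ and $H(\mu)/B+G'_j$ lie in $[-o(n),\,|U_{<i}|/B+o(n)]$.

(c) At the end, $G_j=H(\mu)/B+O(\Gamma)$, $G'_j=-H(\mu)/B+O(\Gamma)$, and
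$$\sum_jG_j=-\log\mu(Y_0)+O(\eta d+\log d).$$

## 4 Examples

### 4.1 Ising Models

**Corollary 1.** Let $P(x)\propto\exp(\frac12x^\top Mx+g\cdot x)$ on $\{\pm1\}^d$, where the symmetric matrix $M$ is supported on the edges of a graph with degrees between 1 and $\Delta$. Suppose that $0<\beta_0\le|M_{uv}|\le\beta$ on edges and $|g_v|\le g_0$. Then Theorem 1 applies, with $C$ independent of $d$, in each of these cases:

1. $(\Delta-1)\tanh\beta<1$;
2. $\lambda_{\max}(M)-\lambda_{\min}(M)\le1-\gamma$ for a fixed $\gamma>0$.

Case 1 is the tree uniqueness regime, which ends at $\beta\approx1/\Delta$. For random couplings $\pm\beta$ on a random $\Delta$-regular graph, case 2 holds with probability tending to one whenever $\beta<1/(4\sqrt{\Delta-1})$ (Eldan et al., 2022). For large $\Delta$, this is far beyond uniqueness.

### 4.2 Layerwise Training

Elkady et al. add one TSP at a time, and no step increases the negative log-likelihood. Every procedure with that property can get stuck.

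**Proposition 1.** For even $d$, there is a distribution $P$, admissible with parameters independent of $d$, with the following property. Suppose TSPs of any size are added one at a time, and no step increases the population negative log-likelihood under the best independent base. Then $\mathrm{KL}(P\|Q)=\Omega(d)$ at every step.

## 5 Discussion and Conclusion

For admissible models, exact likelihood evaluation, parallel sampling and an independent discrete latent space can be had together, at a vanishing cost per feature.

The result has limitations. First, the exponent $K$ is large, and we make no claim of practical efficiency. Second, we treat only binary features and bounded degree, and the learner is given the graph. Third, (A3) is sufficient, but we do not show that it is necessary. Finally, we do not know whether polynomially many trees can remove the terms $\log d$ and $\sqrt{d\log d}$.

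## A Overview

- **Appendix B** implements the stack operations (Lemma 1).
- **Appendix C** proves concentration and mixing (Lemma 2).
- **Appendix D** analyzes the annealing (Lemma 3).
- **Appendix E** proves Theorem 1.
- **Appendix F** proves Corollary 1 and Proposition 1.

Pass 2 has $JN=O(d\eta^{-1}\log^5d)=o(d^3)$ updates. We apply each concentration bound with failure probability at most $d^{-20}$, so we may take union bounds over all times and stacks.

## B Proof of Lemma 1

(a) We use the construction of Bennett (1973). If an injective map and its inverse have circuits of size $S$, possibly with read-only inputs, then the map can be computed in place with $O(S)$ gates and $O(S)$ scratch cells that start and end at 0.

Let $\rho$ be a remainder register, initially 0. Visit the stack bits $y$ from the top down and apply
$$(\rho,y)\mapsto\big((2\rho+y)\bmod f,\ \lfloor(2\rho+y)/f\rfloor\big).$$
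This map is a bijection on $\{0,\dots,f-1\}\times\{0,1\}$, with circuits of size $O(\log d)$ in both directions. The whole sweep is long division, $(0,s)\mapsto(s\bmod f,\lfloor s/f\rfloor)$. Its inverse sends $(\rho,s')$ to $(0,fs'+\rho)$ whenever $\rho<f$ and the result fits.

To push $a$, divide by $f_a$, apply the injective map $(a,\rho)\mapsto(0,(af_0+\rho+\kappa)\bmod F)$, and run division by $F$ backwards. Pop uses the same gates in reverse order.

(b) XOR $y_1$ into $y_2,\dots,y_L$. The majority of these $L-1$ bits now equals $y_1$, so XORing that majority into $y_1$ clears it. Majority has formulas of depth $O(\log L)$.

By Barrington (1989) and Ben-Or and Cleve (1992), for a formula $\phi$ of depth $D$, the map $y_1\mapsto y_1\oplus a\phi$ takes $2^{O(D)}$ gates. It uses the cell $a$ and one more cell, both arbitrary and both restored. Apply this map, flip $a$, apply it again, and flip $a$ back. The result is $y_1\oplus\phi$. ∎

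The idea of extracting clean bits from biased ones by reversible gates is due to Schulman and Vazirani (1999).

## C Proof of Lemma 2

The inequality in (A3) passes to pinned measures by sending fields to infinity. It also passes to the marginal on $U$. Indeed, if $f$ depends only on $x_U$, the terms with $v\in R$ vanish. For $v\in U$, Jensen's inequality gives $\mathbb E\,\mathrm{Ent}(f\mid X_{-v})\le\mathbb E\,\mathrm{Ent}(f\mid X_{U\setminus v})$. So every $\nu_k$ satisfies it with constant $\tau$.

(a) Hoeffding's lemma in each feature gives $\mathrm{Ent}\,2^{\lambda\phi}=O(\lambda^2\sum_vc_v^2)\,\mathbb E2^{\lambda\phi}$. Herbst's argument then gives the claim (Boucheron et al., 2013, Chapter 6).

(b) One update replaces a density $f$ by the average over $u\in U$ of $\mathbb E[f\mid X_{U\setminus u}]$. By convexity, the new relative entropy is at most
$$\mathrm{Ent}\,f-\frac1{|U|}\sum_u\mathbb E\,\mathrm{Ent}_uf\le\Big(1-\frac1{\tau|U|}\Big)\mathrm{Ent}\,f.$$
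A point mass has relative entropy $O(d\log d)$. Pinsker's inequality finishes the proof. ∎

## D Proof of Lemma 3

Let $Y_k$ be the state after forward run $k$. Let $Y'_k$ be the state after backward run $k$, with $Y'_{J+1}=x^*$. Let $\nu_{J+1}=\mu_{L+1}$ be the point mass at $x^*$.

Under $\mu_{i,T}$, each feature of $U_i$ disagrees with $x^*$ with probability at most $d^{-10}/b$. Hence
$$\mu_{i,T}(D_i>0)=O(d^{-9}),\qquad\mu_{i,T}(\cdot\mid D_i=0)=\mu_{i+1}.\tag{2}$$
Together with Lemma 2(b), this proves (a). Up to total variation $O(d^{-8})$, we may also treat $Y_1,\dots,Y_J$ as independent with laws $\nu_1,\dots,\nu_J$, and likewise the $Y'_k$.

**Total size.** An update from $y$ to $y'$ in run $k$ changes the total nominal size by $\log\nu_k(y')-\log\nu_k(y)$. When the state in run $k$ is $y$, telescoping gives
$$\sum_jG_j=\log\nu_k(y)-\log\mu(Y_0)+\sum_{l=1}^{k-1}\log\frac{\nu_l(Y_l)}{\nu_{l+1}(Y_l)},\tag{3}$$
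$$\sum_jG'_j=\log\nu_k(y)+\sum_{l=k+1}^{J+1}\log\frac{\nu_l(Y'_l)}{\nu_{l-1}(Y'_l)}.\tag{4}$$
By (2), a term at the boundary between two classes is $O(d^{-9})$. A term within class $i$ has the form
$$\pm\delta(D_i-\mathbb ED_i)+\log\mathbb E\,2^{\mp\delta(D_i-\mathbb ED_i)},$$
with expectations under $\nu_l$. By Lemma 2(a), its second part lies in $[0,O(\delta^2|U_i|)]$. Its first part is centered and sub-Gaussian with variance proxy $O(\delta^2|U_i|)$.

These bounds add up to $O(\delta^2Td)=O(\eta d)$. Therefore, w.h.p., all the sums over $l$ in (3) and (4) have absolute value
$$O\big(\eta d+\sqrt{\eta d\log d}\big)=O(\eta d+\log d).\tag{5}$$

**Intermediate states.** The function $\log\mu_i$ has bounded differences on its support. By Lemma 2(a), the set
$$E_i=\{y:|\log\mu_i(y)+H(\mu_i)|>d/\log^{1/4}d\}$$
has $\mu_i$-probability $2^{-\Omega(d/\sqrt{\log d})}$.

Since $\Lambda|U_i|=O(d/\log d)$, every $\mu_{i,t}$ is pointwise within a factor $2^{O(d/\log d)}$ of $\mu_i$. Also $\mu_{i+1}\le b^{-|U_i|}\mu_i$. Up to the total variation error already counted, each run of class $i$ starts from one of these laws, in either direction.

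A Gibbs update cannot increase the maximum density with respect to its stationary law. So at every time in such a run, the law of the state is at most $2^{O(d/\log d)}\mu_i$. W.h.p. the state never enters $E_i$, and then
$$\log\nu_k(y)=-H(\mu_i)+o(d)\tag{6}$$
throughout class $i$.

**The reference sample.** Given its values on $U_{<i}$, the point $x^*$ has law $\mu_i$. W.h.p. it therefore lies in none of the sets $E_i$. Comparing $i$ with 1 gives
$$H(\mu)-H(\mu_i)=-\log\mu(x^*_{U_{<i}})+o(d).$$
The first term on the right is nonnegative. It exceeds $|U_{<i}|+20\log d$ with probability at most $d^{-20}$. Thus
$$-o(d)\le H(\mu)-H(\mu_i)\le|U_{<i}|+o(d).\tag{7}$$

**Balance between stacks.** In the ideal process, the choices of stacks are independent of the trajectory. Each update changes a nominal size by $O(\log d)$. If $B>1$, Bernstein's inequality shows that w.h.p., at all times,
$$\Big|G_j-\frac1B\sum_{j'}G_{j'}\Big|=O\Big(\sqrt{JN\log^3d/B}+\log^2d\Big)=O\big(\sqrt{n/\eta}\,\log^4d\big)=O(\eta n).\tag{8}$$
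The last step uses $n\ge\eta^{-12}$ and $\eta\le1/\log d$. If $B=1$, the left side is zero. The same bound holds for $G'_j$.

Finally, Lemma 2(a) shows that w.h.p. both $-\log\mu(Y_0)$ and $-\log\mu(Y'_1)$ equal $H(\mu)+O(\sqrt{d\log d})$. Part (b) now follows from (3)–(8). Part (c) follows from (5) and (8), on taking $k=J$, $y=x^*$ in (3) and $k=1$, $y=Y'_1$ in (4). ∎

## E Proof of Theorem 1

Fix a reference $x^*$ for which Lemma 3 holds. Fix the frequencies and the numbers $\hat\theta_j$. Probabilities below are over the input, the pads and the update schedule.

### E.1 From the Ideal Process to Gates

First run Passes 1 and 2, or their inverses, with unbounded stacks. Each Pop uses a fresh pad, so the computation can be coupled with the ideal process except with probability $O(d^3\cdot d^{-10})$.

By (1), while a stack is at least $d^{50}$, each operation changes its size by the nominal amount up to $O(d^{-10})$. Actual and nominal sizes thus differ by $o(1)$. The same holds in Pass 3, with probabilities $f_a/F$.

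By Lemma 1(a), the gates follow this computation as long as every nominal size is at least $55\log d$ and at least 1 below the number of available cells. We check this in each direction.

For $v\in R$, let $\ell_v(x)=-\log P(x_v\mid x_{-v})$. Let $S_{j,k}(x)$ be the sum of $\ell_v(x)$ over the first $k$ features of $R_j$. We have $\ell_v\ge\alpha:=-\log(1-b)>0$ and $\mathbb E\ell_v\le1-c/3$. By Lemma 2(a), for $X\sim P$, w.h.p. for all $j$ and $k$,
$$\alpha k\le S_{j,k}(X)\le(1-c/4)k+O(\log d),\qquad S_{j,|R_j|}(X)=e_j+O(\Gamma).\tag{9}$$

### E.2 The Forward Direction

Let the input be $X\sim P$.

**Pass 1.** Since $\min(p,1-p)\le h(p)/2$, each XORed feature of $A$ has mean at most $1/2-c/6+o(1)$. By Lemma 2(a), a group violates the hypothesis of Lemma 1(b) with probability $2^{-\Omega(L)}$. So w.h.p. the borrowed cells are 0.

After $k$ pushes, the size is $\lceil60\log d\rceil+S_{j,k}+o(1)$. The $k$-th Push has $L+k-1$ cells if $k\le k_1$, and $k-1-L$ cells otherwise. By (9) and $ck_1/4\ge2L$, the stack fits in both cases, and its top $2L$ cells are 0 in step 3. The borrowed cells are therefore returned as zeros, and $A$ is restored.

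**Pass 2.** During class $i$, stack $j$ has at least $|R_j|+|U_{<i}|/B-L-1$ cells. By (9) and Lemma 3(b), its size lies between
$$\alpha|R_j|-o(n)\qquad\text{and}\qquad(1-c/4)|R_j|+|U_{<i}|/B+o(n).$$
Both margins are $\Omega(n)$, which also covers the moment between a Push and its Pop. By Lemma 3(a), the cells dealt to the stacks are 0.

Since $-\log P(X)=-\log\mu(X_U)+\sum_{v\in R}\ell_v(X)$, Lemma 3(c) shows that the final stacks $s_j$ satisfy
$$\log s_j=\theta_j+O(\Gamma),\qquad\sum_j\log s_j=-\log P(X)+O(\eta d+B\log d).\tag{10}$$

**Pass 3.** Let $w_0$ be the initial counter. Consecutive binomial coefficients differ by a factor of at most $d$. So by (10), the quantity $\zeta=\log s_j-\log\binom m{w_0}$ lies between $99\log d$ and $102\log d$.

Popping $a$ at step $k$ has probability $\binom{k-1}{w-a}/\binom kw$. Hence the size before step $k$ is $\zeta+\log\binom kw+o(1)$. This is at most $k+103\log d$, so the top cell is 0 and the stack fits without it. At the end, the counter is 0, the stack lies within its uniform cells, and the output has weight $w_0$.

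The output cells cost
$$m\,h(w_0/m)+m\,\mathrm{KL}\big(\mathrm{Ber}(w_0/m)\,\|\,\mathrm{Ber}(q_j)\big)$$
bits under the base. The first term is $\log s_j+O(\log d)$. By (10), and because $q_j$ is bounded away from $0$ and $1/2$, we have $|w_0/m-q_j|=O(\Gamma/n)$. So the second term is $O(\Gamma^2/n)=O(\eta n+\log d)$. The other cells cost $O(\log d)$ per stack.

Summing over $j$ and using $B\log d\le\log d+\eta d$, we obtain w.h.p.
$$-\log Q(X)\le-\log P(X)+O(\eta d+\log d).$$
On the remaining event, $-\log Q(X)=O(d\log d)$. Therefore
$$\mathbb E\,\mathrm{KL}(P\|Q)=O(\eta d+\log d).\tag{11}$$

### E.3 The Backward Direction

Let $Z\sim Q_z$. W.h.p. all Bernoulli$(d^{-10})$ cells are 0, and every stack starts between $d^{100}$ and $2d^{150}$.

**Inverse of Pass 3.** After $k$ pushes, the size has grown by $\log\binom kw+o(1)\le k+o(1)$, so the stack fits. By concentration of the Hamming weight, its final size is w.h.p. $\hat\theta_j+O(\sqrt{n\log d})=\theta_j+O(\Gamma)$. The counter need not return to 0, but no gate touches it until the inverse of step 3 of Pass 1.

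**Inverse of Pass 2.** The size of stack $j$ is $e_j+H(\mu)/B+G'_j+O(\Gamma)$. By Lemma 3(b), it has the same $\Omega(n)$ margins as before. In particular, the cells returned to each class are 0, and they become $x^*$ after the XOR. At the end, the size is $e_j+O(\Gamma)$, and the ideal state is within total variation $d^{-20}$ of $\mu$.

**Inverse of Pass 1.** The ideal process now samples the features of $R$ from their conditionals, so we may couple its result with $X'\sim P$. When $k$ features of $R_j$ remain to be popped, (9) shows that the size is $S_{j,k}(X')+O(\Gamma)$.

Let $k_2=\lceil C'\Gamma\rceil$ for a large constant $C'$. By (9), the stack is large enough and fits for as long as $k\ge k_2$. All later gates change only the first $k_2$ cells of $R_j$, which include $A$. Hence, w.h.p., $\sigma^{-1}(Z)$ and $X'$ differ in $O(B\Gamma)$ features.

The function $\log P$ has bounded differences, so $\mathbb E[-\log P(\sigma^{-1}(Z))]\le H(P)+O(B\Gamma)$. For every choice of pads and schedule, $\sigma$ is a permutation, so
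$$H(Q)=H(Q_z)\ge\sum_j\hat\theta_j\ge H(P)-O(B\Gamma).$$
Subtracting, and using $B\le1+\eta^{12}d$, gives
$$\mathbb E\,\mathrm{KL}(Q\|P)=O(B\Gamma)=O\big(\eta d+\sqrt{d\log d}\big).\tag{12}$$

### E.4 Number of Rounds

In Passes 1 and 3, different stacks involve disjoint cells, because the features of $R$ have disjoint neighborhoods. Each stack takes $n^{O(1)}$ gates. For step 1 of Pass 3, treat each position in turn: count the ones above it in scratch, XOR the corresponding constant $w$ into the counter if it holds the leading one, and undo the count.

In Pass 2, say that two updates *conflict* if they use the same stack or their features are within distance 4. Updates that do not conflict involve disjoint cells. An update conflicts with a given earlier one with probability at most $p=O(1/B)$.

The expected number of chains of $k$ successively conflicting updates in one run is at most $\binom Nkp^{k-1}$. So w.h.p. every chain has length $O(Np+\log d)=O(n\log d)$. Schedule each update by the length of the longest chain that ends at it. A run then takes $O(n^2\log^2d)$ rounds.

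Since $J$ and $n$ are at most fixed powers of $\log d/\varepsilon$, up to constant factors, the bound on rounds follows.

### E.5 Learning

The single-feature conditionals of $P$ and $\mu$ depend on $O(1)$ features, and each pattern on those features has probability $\Omega(1)$. Counting on $d^{23}$ samples estimates all of them w.h.p. to relative error $O(d^{-11})$. Tilting changes this relative error by at most a constant factor. All tilted conditionals are $\Omega(d^{-10})$, so rounding gives the required frequencies.

Choose $R$ greedily among the features whose estimated conditional entropy is at most $1-0.4c$. Take $x^*$ from one more sample. To obtain $\hat\theta_j$, simulate Passes 1 and 2 on a further sample, with independent pads and schedule, and set $\hat\theta_j=\log s_j$. By (10), this is accurate enough w.h.p.

Now draw the pads and schedule of the flow. Both divergences are nonnegative. By Markov's inequality, with probability at least $0.95$ neither exceeds 40 times its bound in (11) and (12). Since $O(\eta d)\le\varepsilon d$ for large $d$, the flow satisfies the theorem with probability at least $0.9$. Every step takes time $O(d^K)$ for an absolute constant $K$. ∎

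## F Proofs for the Examples

**Proof of Corollary 1.** Condition (A1) follows from the bounds on the couplings and fields.

For (A2), fix $v$ and one of its neighbors. Whatever the other features are, one value of that neighbor makes the local field at $v$ at least $\beta_0$ in absolute value. Hence $H(X_v\mid X_{-v})\le1-\Omega(1)$. For an independent set $I$ of size at least $d/(\Delta+1)$,
$$H(P)\le d-|I|+\sum_{v\in I}H(X_v\mid X_{-v})\le d-\Omega(d).$$

In case 2, (A3) holds with $\tau=1/\gamma$ for every external field (Anari et al., 2022; see also Lee, 2024).

In case 1, consider any model with couplings $tM$, $0\le t\le1$, and arbitrary fields. The self-avoiding walk tree bounds $|\mathrm{Cov}(X_u,X_v)|$ by the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $u$ to $v$ (Weitz, 2006; Chen et al., 2020). So all these covariance matrices have norm $O(1)$.

Under this covariance bound and $\|M\|=O(1)$, stochastic localization writes the model, with any field, as a mixture of product measures $\pi$ such that $\mathbb E\,\mathrm{Ent}_\pi f\ge\Omega(1)\,\mathrm{Ent}\,f$ for all $f\ge0$ (Chen and Eldan, 2022). Product measures tensorize entropy with constant 1, and $\mathbb E\,\mathrm{Ent}_vf$ is concave in the measure. This gives (A3). ∎

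**Proof of Proposition 1.** Let $P$ consist of $d/2$ independent pairs, with probabilities proportional to $3,2,2,1$ on $00,01,10,11$. It is admissible by Corollary 1. Each pair has positive mutual information, so the best independent model loses $\Omega(d)$ bits. Also $P(x_v=1\mid x_{-v})<1/2$ for all $x$ and $v$.

A TSP can flip feature $v$ only before it splits on $v$. Its output therefore has the form $z_v=x_v\oplus\phi_v(x_{-v})$. Writing $p_v=P(X_v=1)$, we get
$$p_v\le\Pr(Z_v=1)\le1-p_v,$$
and both inequalities are strict unless $\phi_v$ is constant.

The negative log-likelihood under the best independent base is $\sum_vH(Z_v)$. It thus increases unless the TSP flips a fixed set of features. Such flips leave the loss unchanged, and the same argument applies after them. ∎
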